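# A SHORT PROOF OF THE OPTIMALITY CONDITIONS FOR QUASILINEAR PARABOLIC MAXWELL EQUATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short proof is given of the first-order optimality conditions of Nicaise and Tröltzsch for a quasilinear parabolic Maxwell equation with constant positive conductivity and a strongly monotone, Lipschitz continuous, differentiable material law. The state, linearized and adjoint equations are solved by one contraction. Its stability estimate and dominated convergence then give strong Gâteaux differentiability of the control-to-state mapping. Neither compactness nor an existence theorem for evolution equations is used, and the conditions hold on any open set. On bounded Lipschitz domains, the existence of an optimal control is also recovered, provided that the admissible set is bounded or the control is penalized.

*Mathematics Subject Classification.* Primary: 49K20, 35K55; Secondary: 78A25.

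*Key words and phrases.* Quasilinear Maxwell equations, contraction principle, Gâteaux differentiability, adjoint state, optimality conditions.

## 1. Introduction

This note concerns the control, by a divergence-free current density $\mathbf f$, of the magnetic vector potential $\mathbf y$ in the system

$$
\begin{cases}
\sigma\,\dfrac{\partial\mathbf y}{\partial t}+\operatorname{curl}\big(\nu(x,|\operatorname{curl}\mathbf y|)\operatorname{curl}\mathbf y\big)=\mathbf f&\text{in }Q:=\Omega\times(0,T),\\
\mathbf y\times\mathbf n=\mathbf 0&\text{on }\partial\Omega\times(0,T),\\
\mathbf y(0)=\mathbf y_0&\text{in }\Omega.
\end{cases}\tag{1.1}
$$

The set $\Omega\subset\mathbb R^3$ is open, $T>0$ is finite, and the conductivity $\sigma>0$ is constant. The magnetization curve $s\mapsto\nu(x,s)s$ has slopes between two positive constants.

Nicaise and Tröltzsch [8] minimized a quadratic tracking functional subject to (1.1) over a closed convex set of controls, building on Yousept's analysis of the elliptic case [12]. For a continuously differentiable material law, their main result [8, Theorem 3.8] provides a unique adjoint state and a variational inequality for every optimal control. Their domain is bounded and simply connected, with connected Lipschitz boundary.

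The proof in [8] establishes maximal accretivity of the spatial operator and density of its domain. It applies Kato's theorem and obtains weak solutions as limits of strong ones. The derivative of the state is then identified as a weak limit of difference quotients. A compact embedding and a separate argument for the terminal cost are used to differentiate the objective.

We prove the same theorem from the following observation. If $\mu$ is the midpoint of the allowed slopes, the material law differs from $\mu I$ by a map with Lipschitz constant less than $\mu$. This property passes to its Jacobian and to the transposed Jacobian. After an exponential change of unknown, the equation with constant reluctivity $\mu$ defines an isometry between solutions and data. Hence one contraction solves all three equations of the control problem. Its stability estimate allows right-hand sides in the dual of the energy space, so it also bounds the linearization error.

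The individual devices have precedents.

- Contraction around a linear problem goes back to Zarantonello [13]. Gröger [6] used it for parabolic equations, and in magnetics it is known as the polarization method [7].
- The norm identity in Lemma 2.4 is the inf-sup identity of Ern, Smears and Vohralík [4, Theorem 2.1]. The surjectivity argument is a variant of the one in [3, Chapter 6].
- Differentiating a solution map by inserting its expected expansion into a stability estimate is the method of Wachsmuth [11, Theorem 12 and Remark 13], who indicates earlier sources.
- Lipschitz dependence on dual data for strongly monotone parabolic equations is proved by Beranek, Smeets and Stevenson [2, Corollary 4.10]. They use an auxiliary system and its nonlinear Schur complement, and quote existence from monotone operator theory [14, Theorem 30.A]. The contraction below gives both conclusions for (1.1) at once.

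What we add is the reduction of the whole proof of [8, Theorem 3.8] to these elementary steps. Apart from basic Hilbert space theory, it uses integration by parts in time, Banach's fixed point theorem and dominated convergence. It needs no monotone operator theory, approximation of the data, Friedrichs inequality, compactness or weak convergence. It also gives strong rather than weak Gâteaux differentiability in the full solution space. Compactness enters only in Theorem 3.1 on the existence of minimizers, which is included for completeness and is not used afterwards.

## 2. Well-posedness of the state equation

**Assumption 2.1.** The function $\nu:\Omega\times(0,\infty)\to\mathbb R$ is measurable in $x$. There are constants $0<\underline\nu\le\overline\nu$ such that, for almost every $x$ and all distinct $r,s>0$,

$$
\underline\nu\le\nu(x,s)\le\overline\nu,\qquad
\underline\nu\le\frac{\nu(x,r)r-\nu(x,s)s}{r-s}\le\overline\nu. \tag{2.1}
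$$

This is [8, Assumption 2.1] without the condition on $\nu$ at infinity, and it is in force throughout. We put

$$
\mathcal F(x,\mathbf s)=\nu(x,|\mathbf s|)\,\mathbf s,\qquad \mathcal F(x,\mathbf 0)=\mathbf 0,\qquad
\mu=\frac{\overline\nu+\underline\nu}{2},\qquad \kappa=\frac{\overline\nu-\underline\nu}{2}<\mu .
$$

**Definition 2.2.** A map $\mathbf a:Q\times\mathbb R^3\to\mathbb R^3$, measurable in $(x,t)$, is called a *flux* if, for almost every $(x,t)$, the function $\mathbf s\mapsto\mathbf a(x,t,\mathbf s)-\mu\mathbf s$ vanishes at $\mathbf 0$ and is $\kappa$-Lipschitz.

**Lemma 2.3.** *The map $\mathcal F$ is a flux.*

*Proof.* Fix $x$ satisfying (2.1), and let $\beta(r)=(\nu(x,r)-\mu)r$, with $\beta(0)=0$. Then $|\beta(r)|\le\kappa r$ and $|\beta(r)-\beta(s)|\le\kappa|r-s|$ for $r,s\ge0$. For unit vectors $\mathbf e,\mathbf d$, we have $\mathcal F(x,r\mathbf e)-\mu r\mathbf e=\beta(r)\mathbf e$ and

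$$
\begin{aligned}
|\beta(r)\mathbf e-\beta(s)\mathbf d|^2
&=(\beta(r)-\beta(s))^2+\beta(r)\beta(s)\,|\mathbf e-\mathbf d|^2\\
&\le\kappa^2\big((r-s)^2+rs\,|\mathbf e-\mathbf d|^2\big)=\kappa^2|r\mathbf e-s\mathbf d|^2 .\qquad\square
\end{aligned}
$$

We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $\mathbf L^2(\Omega)=L^2(\Omega)^3$, and add the index $Q$ for $\mathbf L^2(Q)$. Let $\mathbf H_0(\operatorname{curl},\Omega)$ be the closure of $C_0^\infty(\Omega)^3$ in the graph norm of $\operatorname{curl}$. On a bounded Lipschitz domain, this is the subspace of $\mathbf H(\operatorname{curl},\Omega)$ defined by $\mathbf y\times\mathbf n=\mathbf 0$; see [5, Chapter I, §2]. We work in the spaces

$$
\begin{aligned}
&\mathcal H=\{\mathbf v\in\mathbf L^2(\Omega):\operatorname{div}\mathbf v=0\},&&
\mathbf V=\mathbf H_0(\operatorname{curl},\Omega)\cap\mathcal H,\\
&\mathbf X=L^2(0,T;\mathbf V),&&
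\mathbf W(0,T)=\{\mathbf y\in\mathbf X:\ \mathbf y'\in\mathbf X'=L^2(0,T;\mathbf V')\},
\end{aligned}
$$

where $\mathbf y'=\partial\mathbf y/\partial t$ and $\|\mathbf v\|_{\mathbf V}^2=\|\mathbf v\|^2+\|\operatorname{curl}\mathbf v\|^2$.

The space $\mathbf V$ is dense in $\mathcal H$. Indeed, $\mathcal H^\perp$ is the $\mathbf L^2$-closure of $\nabla C_0^\infty(\Omega)$, which lies in $\mathbf H_0(\operatorname{curl},\Omega)$ because gradients are curl-free. The orthogonal projection onto $\mathcal H$ therefore maps the dense set $C_0^\infty(\Omega)^3$ into $\mathbf V$.

Thus $\mathbf V\subset\mathcal H\subset\mathbf V'$ is a Gelfand triple of separable Hilbert spaces. For every such triple, $\mathbf W(0,T)$ is complete, embeds continuously into $C([0,T];\mathcal H)$, and satisfies

$$
\langle\mathbf y',\mathbf v\rangle+\langle\mathbf v',\mathbf y\rangle=(\mathbf y(T),\mathbf v(T))-(\mathbf y(0),\mathbf v(0))\qquad\forall\,\mathbf y,\mathbf v\in\mathbf W(0,T); \tag{2.2}
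$$

see [10, Section 3.4]. Here $\langle\cdot,\cdot\rangle$ is the pairing of $\mathbf X'$ and $\mathbf X$, so it includes the time integral.

For $\mathbf q\in\mathbf L^2(Q)$, define $\operatorname{curl}\mathbf q\in\mathbf X'$ by $\langle\operatorname{curl}\mathbf q,\mathbf v\rangle=(\mathbf q,\operatorname{curl}\mathbf v)_Q$. Then

$$
\|\operatorname{curl}\mathbf q\|_{\mathbf X'}\le\|\mathbf q\|_Q, \tag{2.3}
$$

and the Riesz isometry $R:\mathbf X\to\mathbf X'$ is $R\mathbf v=\mathbf v+\operatorname{curl}\operatorname{curl}\mathbf v$. All evolution equations below are equalities in $\mathbf X'$, which is the notion of weak solution used in [8]. On $\mathbf W(0,T)$ and on the data space $\mathbf Y=\mathbf X'\times\mathcal H$, we choose the equivalent norms

$$
\|\mathbf u\|_{\mathbf W}^2=\sigma^2\|\mathbf u'\|_{\mathbf X'}^2+\mu^2\|\mathbf u\|_{\mathbf X}^2+\sigma\mu\|\mathbf u(T)\|^2,\qquad
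\|(\mathbf g,\boldsymbol\xi)\|_{\mathbf Y}^2=\|\mathbf g\|_{\mathbf X'}^2+\sigma\mu\|\boldsymbol\xi\|^2 .
$$

**Lemma 2.4.** *The operator $\Lambda\mathbf u=(\sigma\mathbf u'+\mu R\mathbf u,\ \mathbf u(0))$ is a linear isometry of $\mathbf W(0,T)$ onto $\mathbf Y$.*

*Proof.* Expanding the square gives

$$
\|\sigma\mathbf u'+\mu R\mathbf u\|_{\mathbf X'}^2=\sigma^2\|\mathbf u'\|_{\mathbf X'}^2+\mu^2\|\mathbf u\|_{\mathbf X}^2+2\sigma\mu\langle\mathbf u',\mathbf u\rangle .
$$

By (2.2), the last term is $\sigma\mu(\|\mathbf u(T)\|^2-\|\mathbf u(0)\|^2)$. So $\Lambda$ is an isometry, and its range is closed.

Let $(\mathbf v,\boldsymbol\eta)\in\mathbf X\times\mathcal H$ annihilate the range:

$$
\langle\sigma\mathbf u'+\mu R\mathbf u,\mathbf v\rangle+(\mathbf u(0),\boldsymbol\eta)=0\qquad\forall\,\mathbf u\in\mathbf W(0,T).
$$

The choices $\mathbf u(t)=\theta(t)\mathbf w$, with $\theta\in C_0^\infty(0,T)$ and $\mathbf w\in\mathbf V$, say that $\sigma\mathbf v'=\mu R\mathbf v$ in the sense of distributions. Hence $\mathbf v\in\mathbf W(0,T)$, and we may take $\mathbf u(t)=t\,\mathbf v(t)$. Then $\mathbf u(0)=\mathbf 0$ and $\sigma\mathbf u'+\mu R\mathbf u=\sigma\mathbf v+2\mu tR\mathbf v$, so

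$$
\sigma\|\mathbf v\|_Q^2+2\mu\int_0^Tt\,\|\mathbf v(t)\|_{\mathbf V}^2\,dt=0 .
$$

Thus $\mathbf v=\mathbf 0$. Taking $\mathbf u$ constant in time now shows that $\boldsymbol\eta$ is orthogonal to $\mathbf V$, whence $\boldsymbol\eta=\mathbf 0$. The range is therefore all of $\mathbf Y$. $\square$

**Theorem 2.5.** *Let $\mathbf a$ be a flux. For every $(\mathbf g,\boldsymbol\xi)\in\mathbf Y$, the problem*

$$
\sigma\mathbf y'+\operatorname{curl}\mathbf a(\cdot,\operatorname{curl}\mathbf y)=\mathbf g,\qquad\mathbf y(0)=\boldsymbol\xi \tag{2.4}
$$

*has exactly one solution $\mathbf y\in\mathbf W(0,T)$. The map $(\mathbf g,\boldsymbol\xi)\mapsto\mathbf y$ is Lipschitz continuous from $\mathbf Y$ to $\mathbf W(0,T)$.*

*Proof.* Put $\rho(t)=e^{\mu t/\sigma}$. Multiplication by $\rho$ is an isomorphism of $\mathbf W(0,T)$ and of $\mathbf X'$. The function

$$
\mathbf b(x,t,\mathbf s)=\rho(t)^{-1}\mathbf a(x,t,\rho(t)\mathbf s)-\mu\mathbf s
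$$

vanishes at $\mathbf s=\mathbf 0$ and is $\kappa$-Lipschitz in $\mathbf s$. The substitution $\mathbf y=\rho\mathbf u$ turns (2.4) into

$$
\sigma\mathbf u'+\mu R\mathbf u+\operatorname{curl}\mathbf b(\cdot,\operatorname{curl}\mathbf u)=\mathbf g/\rho,\qquad \mathbf u(0)=\boldsymbol\xi,
$$

that is,

$$
\mathbf u=\Phi(\mathbf u):=\Lambda^{-1}\big(\mathbf g/\rho-\operatorname{curl}\mathbf b(\cdot,\operatorname{curl}\mathbf u),\ \boldsymbol\xi\big).
$$

By Lemma 2.4 and (2.3),

$$
\|\Phi(\mathbf u)-\Phi(\mathbf w)\|_{\mathbf W}\le\kappa\|\operatorname{curl}(\mathbf u-\mathbf w)\|_Q\le\frac\kappa\mu\,\|\mathbf u-\mathbf w\|_{\mathbf W}.
$$

Since $\kappa<\mu$, the map $\Phi$ has exactly one fixed point. For the fixed points belonging to two pairs of data, the same estimate gives

$$
\Big(1-\frac\kappa\mu\Big)\|\mathbf u_1-\mathbf u_2\|_{\mathbf W}\le\big\|\big((\mathbf g_1-\mathbf g_2)/\rho,\ \boldsymbol\xi_1-\boldsymbol\xi_2\big)\big\|_{\mathbf Y}.\qquad\square
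$$

## 3. Optimal control

Let $\mathbf U=L^2(0,T;\mathcal H)$, which embeds continuously into $\mathbf X'$. Fix $\mathbf y_0,\mathbf y_T\in\mathcal H$, $\mathbf y_Q\in\mathbf U$, weights $\lambda_T,\lambda_Q,\lambda_f\ge0$, and a nonempty closed convex set $\mathbf F_{ad}\subset\mathbf U$.

By Lemma 2.3 and Theorem 2.5, each $\mathbf f\in\mathbf U$ determines a unique weak solution $\mathbf y_{\mathbf f}=G(\mathbf f)$ of (1.1), and $G:\mathbf U\to\mathbf W(0,T)$ is Lipschitz continuous. The problem posed in [8] is

$$
\min_{\mathbf f\in\mathbf F_{ad}}\hat J(\mathbf f),\qquad
\hat J(\mathbf f)=\frac{\lambda_T}2\|\mathbf y_{\mathbf f}(T)-\mathbf y_T\|^2+\frac{\lambda_Q}2\|\mathbf y_{\mathbf f}-\mathbf y_Q\|_Q^2+\frac{\lambda_f}2\|\mathbf f\|_Q^2 . \tag{OCP}
$$

The next statement recovers [8, Theorem 3.2]. Section 3.1 does not depend on it.

**Theorem 3.1** (Existence of a minimizer)**.** *Let $\Omega$ be a bounded Lipschitz domain. If $\mathbf F_{ad}$ is bounded or $\lambda_f>0$, then* (OCP) *has a solution.*

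*Proof.* On such a domain, $\mathbf V\subset\mathcal H$ is compact [1, Theorem 2.8]. Hence $\mathbf W(0,T)\subset\mathbf U$ is compact by the Aubin–Lions lemma [9, Proposition III.1.3].

Either hypothesis makes a minimizing sequence $(\mathbf f_n)$ bounded. After passing to a subsequence, $\mathbf f_n\rightharpoonup\bar{\mathbf f}\in\mathbf F_{ad}$, and $\mathbf d_n=G(\mathbf f_n)-G(\bar{\mathbf f})$, being bounded in $\mathbf W(0,T)$, converges strongly in $\mathbf U$. By Lemma 2.3, $\mathcal F(x,\cdot)$ is monotone. Testing the difference of the two state equations with $\mathbf d_n$ on $(0,t)$ therefore gives

$$
\frac\sigma2\|\mathbf d_n(t)\|^2\le\int_0^t(\mathbf f_n-\bar{\mathbf f},\mathbf d_n)\,ds\longrightarrow0\qquad\text{for every }t\in[0,T].
$$

Thus $\mathbf d_n(T)\to\mathbf 0$ in $\mathcal H$, and the limit of $\mathbf d_n$ in $\mathbf U$ is zero. The two tracking terms converge, and the control cost is weakly lower semicontinuous. So $\hat J(\bar{\mathbf f})\le\lim\hat J(\mathbf f_n)$. $\square$

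### 3.1. First-order conditions

#### 3.1.1. *The derivative of the state*

From here on, $\Omega$ is again an arbitrary open set.

**Assumption 3.2.** The map $\mathcal F(x,\cdot):\mathbb R^3\to\mathbb R^3$ is differentiable for almost every $x\in\Omega$.

Continuity of the derivative, which is required in [8], will not be needed. For $\mathbf f\in\mathbf U$, set

$$
M_{\mathbf f}(x,t)=\frac{\partial\mathcal F}{\partial\mathbf s}\big(x,\operatorname{curl}\mathbf y_{\mathbf f}(x,t)\big).
$$

This matrix field is measurable, since its columns are limits of difference quotients. Lemma 2.3 gives, in the spectral norm,

$$
|M_{\mathbf f}^\top-\mu I|=|M_{\mathbf f}-\mu I|\le\kappa\qquad\text{a.e. in }Q. \tag{3.1}
$$

In particular, $\mathbf s\mapsto M_{\mathbf f}\,\mathbf s$ is a flux. By Theorem 2.5, for each $\mathbf h\in\mathbf U$ the linearized equation

$$
\sigma\mathbf z'+\operatorname{curl}(M_{\mathbf f}\operatorname{curl}\mathbf z)=\mathbf h,\qquad\mathbf z(0)=\mathbf 0 \tag{3.2}
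$$

has a unique solution $\mathbf z\in\mathbf W(0,T)$, which depends linearly and continuously on $\mathbf h$.

**Lemma 3.3.** *Under Assumptions 2.1 and 3.2, the map $G:\mathbf U\to\mathbf W(0,T)$ is strongly Gâteaux differentiable, and $G'(\mathbf f)\mathbf h$ is the solution $\mathbf z$ of (3.2).*

*Proof.* Write $\mathbf y=\mathbf y_{\mathbf f}$. For $\tau\ne0$, the function $\mathbf y+\tau\mathbf z$ solves (2.4) with flux $\mathcal F$, initial value $\mathbf y_0$ and right-hand side $\mathbf f+\tau\mathbf h+\tau\operatorname{curl}\mathbf r_\tau$, where

$$
\mathbf r_\tau=\frac{\mathcal F(\cdot,\operatorname{curl}\mathbf y+\tau\operatorname{curl}\mathbf z)-\mathcal F(\cdot,\operatorname{curl}\mathbf y)}{\tau}-M_{\mathbf f}\operatorname{curl}\mathbf z .
$$

The state $G(\mathbf f+\tau\mathbf h)$ solves the same problem with right-hand side $\mathbf f+\tau\mathbf h$. With the Lipschitz constant $C$ from Theorem 2.5, estimate (2.3) yields

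$$
\Big\|\frac{G(\mathbf f+\tau\mathbf h)-\mathbf y}{\tau}-\mathbf z\Big\|_{\mathbf W}\le C\,\|\mathbf r_\tau\|_Q .
$$

Assumption 3.2 gives $\mathbf r_\tau\to\mathbf 0$ almost everywhere as $\tau\to0$. Moreover, $|\mathbf r_\tau|\le2\kappa|\operatorname{curl}\mathbf z|$ by Lemma 2.3 and (3.1). Hence $\|\mathbf r_\tau\|_Q\to0$ by dominated convergence. $\square$

#### 3.1.2. *The adjoint state and the variational inequality*

**Definition 3.4.** An *adjoint state* for $\mathbf f\in\mathbf U$ is a solution $\boldsymbol\varphi=\boldsymbol\varphi_{\mathbf f}\in\mathbf W(0,T)$ of

$$
\begin{aligned}
-\sigma\boldsymbol\varphi'+\operatorname{curl}(M_{\mathbf f}^\top\operatorname{curl}\boldsymbol\varphi)&=\lambda_Q(\mathbf y_{\mathbf f}-\mathbf y_Q),\\
\sigma\boldsymbol\varphi(T)&=\lambda_T(\mathbf y_{\mathbf f}(T)-\mathbf y_T).
\end{aligned}\tag{3.3}
$$

The following theorem contains [8, Theorem 3.8].

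**Theorem 3.5.** *Let Assumptions 2.1 and 3.2 hold. Every $\mathbf f\in\mathbf U$ has exactly one adjoint state $\boldsymbol\varphi_{\mathbf f}\in\mathbf W(0,T)$, and $\hat J$ is Gâteaux differentiable with*

$$
\hat J'(\mathbf f)\mathbf h=(\boldsymbol\varphi_{\mathbf f}+\lambda_f\mathbf f,\ \mathbf h)_Q\qquad\forall\,\mathbf h\in\mathbf U. \tag{3.4}
$$

*Every solution $\bar{\mathbf f}$ of* (OCP) *satisfies*

$$
\int_Q(\boldsymbol\varphi_{\bar{\mathbf f}}+\lambda_f\bar{\mathbf f})\cdot(\mathbf f-\bar{\mathbf f})\,dx\,dt\ge0\qquad\forall\,\mathbf f\in\mathbf F_{ad}. \tag{3.5}
$$

*Proof.* By (3.1), the map $\mathbf a(x,t,\mathbf s)=M_{\mathbf f}(x,T-t)^\top\mathbf s$ is a flux. Replacing $t$ by $T-t$ turns (3.3) into (2.4) with this flux and with data in $\mathbf Y$. Theorem 2.5 thus gives existence and uniqueness of $\boldsymbol\varphi=\boldsymbol\varphi_{\mathbf f}$.

Let $\mathbf z$ solve (3.2). The objective is a continuous quadratic function of $(\mathbf y,\mathbf f)\in\mathbf W(0,T)\times\mathbf U$, so Lemma 3.3 and the chain rule give

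$$
\hat J'(\mathbf f)\mathbf h=\lambda_T(\mathbf y_{\mathbf f}(T)-\mathbf y_T,\mathbf z(T))+\lambda_Q(\mathbf y_{\mathbf f}-\mathbf y_Q,\mathbf z)_Q+\lambda_f(\mathbf f,\mathbf h)_Q .
$$

Using (3.2), (2.2) and (3.3) in this order, we find

$$
\begin{aligned}
(\mathbf h,\boldsymbol\varphi)_Q
&=\sigma\langle\mathbf z',\boldsymbol\varphi\rangle+(M_{\mathbf f}\operatorname{curl}\mathbf z,\operatorname{curl}\boldsymbol\varphi)_Q\\
&=\sigma(\boldsymbol\varphi(T),\mathbf z(T))-\sigma\langle\boldsymbol\varphi',\mathbf z\rangle+(M_{\mathbf f}^\top\operatorname{curl}\boldsymbol\varphi,\operatorname{curl}\mathbf z)_Q\\
&=\lambda_T(\mathbf y_{\mathbf f}(T)-\mathbf y_T,\mathbf z(T))+\lambda_Q(\mathbf y_{\mathbf f}-\mathbf y_Q,\mathbf z)_Q .
\end{aligned}
$$

This proves (3.4).

Finally, let $\bar{\mathbf f}$ be optimal and $\mathbf f\in\mathbf F_{ad}$. By convexity of $\mathbf F_{ad}$, the function $\tau\mapsto\hat J(\bar{\mathbf f}+\tau(\mathbf f-\bar{\mathbf f}))$ attains its minimum over $[0,1]$ at $\tau=0$. Its derivative there is nonnegative, which by (3.4) is (3.5). $\square$

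For $\lambda_f>0$, inequality (3.5) says that $\bar{\mathbf f}$ is the projection in $\mathbf U$ of $-\boldsymbol\varphi_{\bar{\mathbf f}}/\lambda_f$ onto $\mathbf F_{ad}$. The formulas for the three special admissible sets at the end of [8] rest only on (3.5), so their derivation is unchanged.

## REFERENCES

[1] C. Amrouche, C. Bernardi, M. Dauge, and V. Girault. Vector potentials in three-dimensional non-smooth domains. *Math. Methods Appl. Sci.*, 21(9):823–864, 1998.

[2] N. Beranek, R. Smeets, and R. Stevenson. Quasi-optimal time-space discretizations for a class of nonlinear parabolic PDEs. arXiv:2509.08645, version of January 2026.

[3] A. Ern and J.-L. Guermond. *Theory and Practice of Finite Elements*. Springer, New York, 2004.

[4] A. Ern, I. Smears, and M. Vohralík. Guaranteed, locally space-time efficient, and polynomial-degree robust a posteriori error estimates for high-order discretizations of parabolic problems. *SIAM J. Numer. Anal.*, 55(6):2811–2834, 2017. arXiv:1610.01804.

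[5] V. Girault and P.-A. Raviart. *Finite Element Methods for Navier–Stokes Equations*. Springer, Berlin, 1986.

[6] K. Gröger. $W^{1,p}$-estimates of solutions to evolution equations corresponding to nonsmooth second order elliptic differential operators. *Nonlinear Anal.*, 18(6):569–577, 1992.

[7] F. I. Hantila, G. Preda, and M. Vasiliu. Polarization method for static fields. *IEEE Trans. Magn.*, 36(4):672–675, 2000.

[8] S. Nicaise and F. Tröltzsch. Optimal control of some quasilinear Maxwell equations of parabolic type. *Discrete Contin. Dyn. Syst. Ser. S*, 10(6):1375–1391, 2017. Statement numbers refer to the Matheon preprint.

[9] R. E. Showalter. *Monotone Operators in Banach Space and Nonlinear Partial Differential Equations*. American Mathematical Society, Providence, RI, 1997.

[10] F. Tröltzsch. *Optimal Control of Partial Differential Equations. Theory, Methods and Applications*. American Mathematical Society, Providence, RI, 2010.

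[11] G. Wachsmuth. From resolvents to generalized equations and quasi-variational inequalities: existence and differentiability. arXiv:2109.13569, 2021.

[12] I. Yousept. Optimal control of quasilinear $H(\mathrm{curl})$-elliptic partial differential equations in magnetostatic field problems. *SIAM J. Control Optim.*, 51(5):3624–3651, 2013.

[13] E. H. Zarantonello. Solving functional equations by contractive averaging. Technical Report 160, Mathematics Research Center, University of Wisconsin, Madison, 1960.

[14] E. Zeidler. *Nonlinear Functional Analysis and its Applications II/B: Nonlinear Monotone Operators*. Springer, New York, 1990.
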